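# Delayed Reinforcement Learning by Persistent Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees its state $\Delta$ steps late can earn much less than an expert who sees it at once. Existing guarantees for Lipschitz decision processes, starting with the main theorem of Liotet et al. (2022), multiply all the uncertainty accumulated during the delay by the Lipschitz constant $L_Q$ of the value function. We show that this product is avoidable. By running the expert on coupled forecasts of the current state, a delayed agent loses at most

$$\frac{\sigma}{1-\gamma}\Big(L_QL_P^{\Delta-1}+L_r\sum_{j=0}^{\Delta-2}L_P^{\,j}\Big),$$

where $\sigma$ is the noise of one transition and $L_P,L_r$ are the Lipschitz constants of the dynamics and the reward. The expert need not be continuous. A lower bound for all delayed policies matches this expression exactly. For Euclidean state spaces, we determine the worst-case loss up to a universal factor in terms of the transition variance. We also prove that belief sampling and certainty equivalence with the conditional mean cannot attain these rates.

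## 1. Introduction

Sensors, networks and actuators all take time, so a controller often acts on a state that is no longer current. A basic question is how much return this costs.

Liotet, Maran, Bisi and Restelli (2022) studied it for their algorithm DIDA, which imitates an undelayed expert. The ideal imitator draws a plausible current state at every step and plays the expert's action there. Their main theorem bounds its loss per step by $L_QL_\pi$ times the spread of the belief, where $L_\pi$ is the Lipschitz constant of the expert. The spread grows with the delay, and $L_Q$ can exceed $L_r$ by the effective horizon $H=1/(1-\gamma)$ even for nonexpansive dynamics. In that case the guarantee is a product of the delay and the horizon.

We replace this product by a sum. Being wrong about the state can be charged at the rate $L_r$, and only *revising* the guess needs to be charged at the rate $L_Q$. An agent should therefore revise its guess as little as possible. The table gives the resulting bounds on $(1-\gamma)$ times the loss, for $L_r\le L_Q$. It is specialized to $L_P=1$, but the theorems cover every $L_P$.

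| Setting | From Liotet et al. (2022) | This paper |
|---|---|---|
| Metric space, noise $\sigma$ | $\sigma\Delta L_QL_\pi$ | $\sigma\big(L_Q+(\Delta-1)L_r\big)$, exactly optimal |
| Euclidean space, variance $\nu^2$ | $O(\nu\sqrt\Delta\,L_QL_\pi)$ | $5\nu\sqrt{L_rL_Q+(\Delta-1)L_r^2}$, optimal in order |
| Time-Lipschitz, any $L_P$ | $2L_T\Delta L_QL_\pi$ | $4L_T\big(L_Q+(\Delta-1)L_r\big)$ |

Sections 2 and 3 fix the setting, and Section 4 reviews earlier work. We describe two policies in Section 5 and state their guarantees and the lower bounds in Section 6. The proofs are in the appendices.

## 2. Preliminaries

**Reinforcement Learning.** A Markov decision process (MDP) has complete separable metric spaces $(\mathcal S,d)$ and $(\mathcal A,d_{\mathcal A})$ of states and actions, a Borel transition kernel $p$, a Borel mean reward $r$, and a discount factor $\gamma\in(0,1)$. To make returns well defined, we assume that for some Borel function $w\ge1$ and constants $C<\infty$, $\alpha<1$,

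$$|r(s,a)|\le Cw(s),\qquad \gamma\int w(s')\,p(ds'|s,a)\le\alpha w(s).\tag{1}$$

Bounded rewards satisfy (1) with $w=1$, and no bound below depends on $w$, $C$ or $\alpha$.

The *expert* $\pi_E$ is any stationary Markov policy, not necessarily optimal. Its value functions $V$ and $Q$ are bounded by a multiple of $w$ and satisfy

$$V(s)=\int Q(s,a)\,\pi_E(da|s),\qquad Q(s,a)-r(s,a)=\gamma\int V(s')\,p(ds'|s,a).\tag{2}$$

**Lipschitz MDPs.** Let $\mathcal W_1$ be the Wasserstein distance. All the constants below are positive.

**Definition 1 (Smoothness).** An MDP with an expert is *state-Lipschitz* if, for all $s,s',a$,

$$\begin{aligned}\mathcal W_1\big(p(\cdot|s,a),p(\cdot|s',a)\big)&\le L_P\,d(s,s'),\\ |r(s,a)-r(s',a)|&\le L_r\,d(s,s'),\\ |Q(s,a)-Q(s',a)|&\le L_Q\,d(s,s').\end{aligned}$$

It is *jointly Lipschitz* if the same inequalities hold between any $(s,a)$ and $(s',a')$, with $d(s,s')+d_{\mathcal A}(a,a')$ on the right (Rachelson and Lagoudakis, 2010). The expert is *$L_\pi$-Lipschitz* if $\mathcal W_1(\pi_E(\cdot|s),\pi_E(\cdot|s'))\le L_\pi d(s,s')$.

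**Definition 2 (Noise).** Let $y,y'$ be independent draws from $p(\cdot|s,a)$. Each condition below is required for all $(s,a)$.

- The MDP has *noise $\sigma$* if $\mathbb E\,d(y,y')\le\sigma$.
- It is *Euclidean with variance $\nu^2$* if $\mathcal S\subset\mathbb R^n$ carries the Euclidean distance and $\mathbb E\|y-\mathbb Ey\|^2\le\nu^2$.
- It is *$L_T$-time-Lipschitz* if $\mathbb E\,d(y,s)\le L_T$ (Metelli et al., 2020).

We write $G_n(L)=\sum_{j=0}^{n-1}L^j$, with $G_0=0$.

## 3. Problem definition

Fix an integer delay $\Delta\ge1$. A *delayed policy* chooses $a_t$, for $t\ge0$, from the states up to $s_{t-\Delta}$, its earlier actions and private randomness. The augmented state $x_t=(s_{t-\Delta},a_{t-\Delta},\dots,a_{t-1})$ turns this problem into an MDP (Katsikopoulos and Engelbrecht, 2003).

The *belief* $b(\cdot|x_t)$ is the law of the state reached by applying the actions in $x_t$ from $s_{t-\Delta}$. It is the conditional law of $s_t$ given the agent's information. From $x_0=x$, the loss of a delayed policy is

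$$\operatorname{Gap}(\tilde\pi,x)=\mathbb E_{s\sim b(\cdot|x)}[V(s)]-\mathbb E^{\tilde\pi}\sum_{t\ge0}\gamma^t r(s_t,a_t).$$

The *belief policy* is $\pi_b(\cdot|x)=\int\pi_E(\cdot|s)\,b(ds|x)$. For a jointly Lipschitz MDP with an $L_\pi$-Lipschitz expert, the main theorem of Liotet et al. (2022) states that

$$\operatorname{Gap}(\pi_b,x)\le\frac{L_QL_\pi}{1-\gamma}\,\sigma_b^x.\tag{3}$$

Here $\sigma_b^x$ is the discounted average, along $\pi_b$, of the mean distance between two independent draws from the belief. With noise $\sigma$, it is at most $\sigma G_\Delta(L_P)$ (Lemma A.1). Their proof uses the regularity of $Q$ in the action, whereas ours uses its regularity in the state.

Allowing memory does not change what is achievable. Given $x$ and a delayed policy, disintegrate its discounted occupancy measure as $\mu(dx')\bar\pi(da|x')$. Then $\mu=(1-\gamma)\delta_x+\gamma\mu P^{\bar\pi}$, where $P^{\bar\pi}$ is the augmented transition kernel under $\bar\pi$. This equation has a unique probability solution, so the stationary policy $\bar\pi$ has the same return from $x$.

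## 4. Related works

The loss caused by an information lag was already considered by Brooks and Leondes (1972). Walsh et al. (2009) treat nearly deterministic finite MDPs. Chen et al. (2023) bound the loss by a quantity that involves the total variation distance between visitation measures. Zhu et al. (2026) take a delayed optimality gap as a parameter of their analysis.

For Lipschitz MDPs, the reference result is (3), which comes with a Gaussian lower bound; see also Liotet (2023). Wu et al. (2024) extend the argument to an expert with a shorter delay. They obtain $L_Q/(1-\gamma)$ times an average Wasserstein distance between the two policies. Wu et al. (2025) study the additional error caused by a learned belief.

The closest recent work is that of Bozkurt et al. (2026), on partially observed systems with a finite horizon. They apply an optimal expert to a state estimate and compare the result with the best partially observed policy. Their bound already dispenses with a continuous expert. For Lipschitz models and estimation error $\bar\eta$, each step contributes $2\big(L_r+(1+L_P)\operatorname{Lip}(V)\big)\bar\eta$. As in (3), the Lipschitz constant of the value function multiplies the entire estimation error. That is the dependence we improve.

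Our policies draw on several older ideas:

- Controlling a simulated copy of the system underlies the Smith (1957) predictor and the control with a guide of Krasovskii and Subbotin (1988).
- Holding a posterior sample for many steps goes back to Strens (2000), and Xu et al. (2022) resample at geometric times.
- Committing to a simulated plan resembles action chunking (Zhao et al., 2023; Lazzati et al., 2026).
- Our coupling generalizes common random numbers (Ng and Jordan, 2000), using stepwise optimal couplings as in Ollivier (2009).

## 5. Persistent Simulation for Delays

Both policies query the expert at a simulated state. They differ from $\pi_b$ in that successive simulated states are dependent.

### 5.1 Lazy Resampling

Fix $q\in(0,1]$ and write $b_t=b(\cdot|x_t)$. The *lazy policy* $\pi_q$ draws $\hat s_0\sim b_0$ and always plays $a_t\sim\pi_E(\cdot|\hat s_t)$. At time $t+1$, it tosses an independent coin.

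- With probability $q$, it *refreshes* by drawing $\hat s_{t+1}\sim b_{t+1}$.
- Otherwise, it continues its simulation by drawing $\hat s_{t+1}\sim p(\cdot|\hat s_t,a_t)$.

The choice $q=1$ gives $\pi_b$.

### 5.2 Coupled Forecasts

The second policy uses each new observation, but keeps its new forecast close to the previous one.

On Polish spaces, optimal couplings for a continuous nonnegative cost can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Disintegration then gives a kernel $K$ with the following property. If $y\sim p(\cdot|s,a)$ and $y'\sim K(\cdot|s,s',a,y)$, then $(y,y')$ is a $\mathcal W_1$-optimal coupling of $p(\cdot|s,a)$ and $p(\cdot|s',a)$.

We write $y^k_u$ for the forecast of time $u$ that starts from the true state $s_k$.

> **Algorithm 1: the coupled policy $\pi_c$.** At time $t\ge0$, put $k=t-\Delta$.
>
> 1. Observe $s_k$ and set $y^k_k=s_k$.
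> 2. For $u=k,\dots,t-1$:
>    - if $t=0$ or $u=t-1$, draw $y^k_{u+1}\sim p(\cdot|y^k_u,a_u)$;
>    - otherwise, draw $y^k_{u+1}\sim K(\cdot|y^{k-1}_u,y^k_u,a_u,y^{k-1}_{u+1})$.
> 3. Play $a_t\sim\pi_E(\cdot|y^k_t)$.

The analysis only needs a coupling with $\mathbb E\,d(y,y')\le L_Pd(s,s')$. For a simulator $s'=f(s,a,\xi)$ that is $L_P$-Lipschitz in $s$, no transport problem has to be solved. It suffices to draw one imagined noise $\hat\xi_u$ for each time $u$ and reuse it in every forecast.

### 5.3 Extension to non-integer and stochastic delays

The lazy policy makes sense under any *observation scheme*. By this we mean that the agent receives arbitrary observations and that $\mathbb Ew(s_0)<\infty$. We require only that $s_{t+1}$ has law $p(\cdot|s_t,a_t)$ given all states, observations and private draws up to the choice of $a_t$.

We then let $b_t$ be the conditional law of $s_t$ given the agent's information, and we measure the loss against $\mathbb EV(s_0)$. This covers the non-integer delays of Liotet et al., stochastic delays and noisy observations.

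## 6. Theoretical analysis of the approach

We begin with two variants of the performance difference lemma of Kakade and Langford (2002). They follow the expert's value along the simulated states.

**Lemma 1.** For the lazy policy, with $F=qQ+(1-q)r$,

$$\operatorname{Gap}(\pi_q,x)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[F(\hat s_t,a_t)-F(s_t,a_t)\big].\tag{4}$$

For the coupled policy,

$$\operatorname{Gap}(\pi_c,x)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q(y_t^{t-\Delta},a_t)-Q(y_t^{t-\Delta+1},a_t)+r(y_t^{t-\Delta+1},a_t)-r(s_t,a_t)\big].\tag{5}$$

In (5), $Q$ is compared only at two consecutive forecasts, which differ by the effect of a single transition. This gives our main result.

**Theorem 1 (Exact price of delay).** Let

$$\Phi=L_QL_P^{\Delta-1}+L_r\,G_{\Delta-1}(L_P).$$

(a) In every state-Lipschitz MDP with noise $\sigma$, and for every $x$,

$$\operatorname{Gap}(\pi_c,x)\le\frac{\sigma\Phi}{1-\gamma}.$$

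(b) Take any $\Delta,\gamma,\sigma,L_P,L_r,L_Q$ such that

$$(1-\gamma L_P)L_Q\le L_r\le L_Q.\tag{6}$$

There is a jointly Lipschitz MDP with these constants and a deterministic, optimal, $1$-Lipschitz expert in which every delayed policy $\tilde\pi$ satisfies $\operatorname{Gap}(\tilde\pi,x)\ge\sigma\Phi/(1-\gamma)$ for every $x$.

For every $L_\pi\ge1$, the worst-case loss of the best delayed policy under the hypotheses of (3), with noise $\sigma$, is therefore exactly $\sigma\Phi/(1-\gamma)$. When $L_P=1$, the bound obtained from (3) is larger by a factor of at least $\frac12L_\pi\min\{\Delta,L_Q/L_r\}$. There is no conflict with the lower bound of Liotet et al., whose example has $Q=r$.

Condition (6) only removes redundant constants. If $L_Q<L_r$, Theorem 2 below with $q=1$ gives the bound with $L_r$ lowered to $L_Q$. If $(1-\gamma L_P)L_Q>L_r$, an optimal expert admits the smaller constant $L_Q=L_r/(1-\gamma L_P)$, by induction along value iteration (Hinderer, 2005). In both cases, the lowered constants satisfy (6).

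The lazy policy has an instance-dependent guarantee of the same form as (3).

**Theorem 2.** Suppose that $r$ and $Q$ are Lipschitz in the state, with constants $L_r$ and $L_Q$. Under any observation scheme,

$$\operatorname{Gap}(\pi_q,x)\le\frac{qL_Q+(1-q)L_r}{1-\gamma}\,\sigma_q^x,\qquad \sigma_q^x=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,d(s_t,\hat s_t).$$

Since $\sigma_1^x=\sigma_b^x$, the factor $L_\pi$ in (3) can be replaced by $\min\{1,L_\pi\}$. The larger gain comes from taking $q$ small. Let $B_t$ be the expected distance, under $\pi_q$, between two independent draws from $b_t$, and put

$$\eta=\max\Big\{B_0,\ (1-\gamma)\sum_{t\ge0}\gamma^tB_t\Big\}.$$

**Corollary 1.** Consider a state-Lipschitz MDP with $L_P\le1$, $L_r\le L_Q$ and noise $\sigma$. Under any observation scheme, the choice $q=L_r/L_Q$ gives

$$\operatorname{Gap}(\pi_q,x)\le\frac{2}{1-\gamma}\big(L_r\eta+L_Q\sigma\big).$$

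In a Euclidean MDP with variance $\nu^2$, the term $L_Q\sigma$ can be replaced by $\nu\sqrt{2L_rL_Q}$.

The spread of the belief is now multiplied by $L_r$ alone. The next result needs no bound on $L_P$.

**Corollary 2.** Under the assumptions of Theorem 2, in an $L_T$-time-Lipschitz MDP with integer delay $\Delta$,

$$\operatorname{Gap}(\pi_{1/\Delta},x)\le\frac{4L_T}{1-\gamma}\big(L_Q+(\Delta-1)L_r\big).$$

In Euclidean spaces, the lazy policy is optimal up to a universal factor, for stable and unstable dynamics alike.

**Theorem 3 (Euclidean price of delay).** Let $L_r\le L_Q$, $\varepsilon=\max\{0,1-L_P^{-2}\}$ and

$$\Psi^2=L_r^2\,G_{\Delta-1}(L_P^2)+L_P^{2\Delta-2}\big(L_rL_Q+\varepsilon L_Q^2\big).$$

(a) Let $q=1-(1-L_r/L_Q)(1-\varepsilon)^2$. In every state-Lipschitz Euclidean MDP with variance $\nu^2$, and for every $x$,

$$\operatorname{Gap}(\pi_q,x)\le\frac{5\nu\Psi}{1-\gamma}.$$

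(b) Under (6), there is a jointly Lipschitz Euclidean MDP with these constants, variance $\nu^2$ and a deterministic, optimal, $1$-Lipschitz expert, together with an $x$, such that every delayed policy satisfies

$$\operatorname{Gap}(\tilde\pi,x)\ge\frac{\nu\Psi}{3(1-\gamma)}.$$

For example, take $L_P=L_\pi=1$ and $L_Q=HL_r$. Then (3) gives a loss of order $\nu L_rH^2\sqrt\Delta$, while the true worst case has order $\nu L_rH\sqrt{H+\Delta}$. Even for a delay of one step, the dependence on the horizon drops from $H^2$ to $H^{3/2}$.

Finally, these gains require a change of policy. When $\mathcal S$ is convex, let $\pi_{\rm ce}$ apply the expert to the mean of the belief.

**Theorem 4 (Limits of the earlier policies).** Under (6), there are jointly Lipschitz MDPs with these constants, each with a deterministic, optimal, $2$-Lipschitz expert, such that the following holds for $\tilde\pi\in\{\pi_b,\pi_{\rm ce}\}$ and every $x$.

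(a) In the first, which has noise $\sigma$, $\ \operatorname{Gap}(\tilde\pi,x)\ge\sigma L_QG_\Delta(L_P)/(1-\gamma)$.

(b) In the second, which is Euclidean with variance $\nu^2$, $\ \operatorname{Gap}(\tilde\pi,x)\ge\nu L_QL_P^{\Delta-1}/(1-\gamma)$.

At $L_P=1$, both policies thus pay the full product $\Delta L_Q$ in (a), and the factor $H^2$ in (b) when $L_Q=HL_r$. The expert in these examples is linear, so $\pi_{\rm ce}$ is also the target of DIDA with the squared loss.

## 7. Conclusion

We have determined the worst-case cost of a constant delay in Lipschitz MDPs, exactly for general metrics and within a factor of $15$ for Euclidean ones. The optimal rates come from keeping successive guesses of the state consistent, and independent sampling from the belief cannot reach them.

Two questions remain open. Our upper bounds hold for every expert, but the lower bounds use $L_\pi=1$, and (3) can be the better bound when $L_\pi$ is small. We have not determined the worst case under a constraint $L_\pi<1$. Also, like (3), our results concern ideal policies, and they do not cover the error made in learning those policies from data.

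## References

- Bozkurt, B., Mahajan, A., Nayyar, A., and Ouyang, Y. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.
- Brooks, D. M. and Leondes, C. T. Markov decision processes with state-information lag. *Operations Research*, 20(4), 1972.
- Chen, M., et al. Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243, 2023.
- Hinderer, K. Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.*, 62, 2005.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Katsikopoulos, K. V. and Engelbrecht, S. E. Markov decision processes with delays and asynchronous cost collection. *IEEE Trans. Automat. Control*, 48(4), 2003.
- Krasovskii, N. N. and Subbotin, A. I. *Game-Theoretical Control Problems*. Springer, 1988.
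- Lazzati, F., et al. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.
- Liotet, P. *Delays in Reinforcement Learning*. PhD thesis, arXiv:2309.11096, 2023.
- Liotet, P., Maran, D., Bisi, L., and Restelli, M. Delayed reinforcement learning by imitation. *ICML*, 2022. arXiv:2205.05569.
- Metelli, A. M., et al. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
- Ng, A. Y. and Jordan, M. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.
- Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 256(3), 2009.
- Rachelson, E. and Lagoudakis, M. G. On the locality of action domination in sequential decision making. *ISAIM*, 2010.
- Smith, O. J. M. Closer control of loops with dead time. *Chemical Engineering Progress*, 53, 1957.
- Strens, M. A Bayesian framework for reinforcement learning. *ICML*, 2000.
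- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Walsh, T. J., Nouri, A., Li, L., and Littman, M. L. Learning and planning in environments with delayed feedback. *Auton. Agents Multi-Agent Syst.*, 18, 2009.
- Wu, Q., et al. Boosting reinforcement learning with strongly delayed feedback through auxiliary short delays. *ICML*, 2024. arXiv:2402.03141.
- Wu, Q., et al. Directly forecasting belief for reinforcement learning with delays. arXiv:2505.00546, 2025.
- Xu, W., Dong, S., and Van Roy, B. Posterior sampling for continuing environments. Preprint, 2022.
- Zhao, T. Z., Kumar, V., Levine, S., and Finn, C. Learning fine-grained bimanual manipulation with low-cost hardware. *RSS*, 2023.
- Zhu, B., et al. Learning to act while waiting: RL finetuning of generalist robot policies under inference latency. arXiv:2608.23831, 2026.

## A. General Results

Throughout the appendices, $L=L_P$.

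### A.1 Bounding the spread

**Lemma A.1.** In a state-Lipschitz MDP, let $y\sim p(\cdot|s,a)$ and $y'\sim p(\cdot|s',a)$ be independent. With noise $\sigma$, or with variance $\nu^2$, we have respectively

$$\mathbb E\,d(y,y')\le L\,d(s,s')+\sigma,\qquad \mathbb E\|y-y'\|^2\le L^2\|s-s'\|^2+2\nu^2.$$

Hence two independent draws from $b(\cdot|x)$ have mean distance at most $\sigma G_\Delta(L)$, or mean squared distance at most $2\nu^2G_\Delta(L^2)$, respectively.

*Proof.* The function $f(z)=\mathbb E\,d(y,z)$ is $1$-Lipschitz, and its mean under $p(\cdot|s,a)$ is at most $\sigma$. Its mean under $p(\cdot|s',a)$ is therefore at most $\sigma+L\,d(s,s')$.

In the Euclidean case, independence gives $\mathbb E\|y-y'\|^2\le\|\mathbb Ey-\mathbb Ey'\|^2+2\nu^2$. The distance between the means is at most the Wasserstein distance between the laws.

The last claim follows by iterating $\Delta$ times from a common starting point. ∎

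### A.2 Telescoping along another process

**Lemma A.2.** Fix a policy. Let $(\hat s_t)$ be any $\mathcal S$-valued process such that $\hat s_0$ has the law of $s_0$ and $\sum_t\gamma^t\mathbb Ew(\hat s_t)<\infty$. Then

$$\operatorname{Gap}=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V(\hat s_t)-\gamma V(\hat s_{t+1})-r(s_t,a_t)\big].$$

In particular,

$$\operatorname{Gap}=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V(s_t)-Q(s_t,a_t)\big].\tag{7}$$

*Proof.* By (1), $\gamma^t\mathbb Ew(s_t)\le\alpha^t\mathbb Ew(s_0)$, so every series converges absolutely. The terms in $V$ telescope to $\mathbb EV(s_0)$. For (7), take $\hat s_t=s_t$ and use (2). ∎

Identity (7) is the delayed performance difference lemma of Liotet et al., written for policies with memory.

### A.3 The law of the coupled forecasts

The actions of $\pi_c$ depend on earlier forecasts, and later forecasts are coupled to those. We must check that this dependence does not bias the simulated transitions.

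Realize each random draw, including each true transition, with its own independent uniform variable. Let $\mathcal F_u$ be generated by the variables used for:

- the actions $a_v$ with $v\le u$;
- the steps $v\to v+1$ with $v<u$, in the true trajectory and in every forecast.

This filtration orders the draws by the time they describe, which may precede the time at which the agent makes them.

**Lemma A.3.** Given $\mathcal F_u$, each $y^k_{u+1}$ with $k\le u$ has law $p(\cdot|y^k_u,a_u)$. In a state-Lipschitz MDP with noise $\sigma$, for $t\ge0$ and $t-\Delta<k\le t$,

$$\mathbb E\,d(y^{k-1}_t,y^k_t)\le\sigma L^{t-k}.\tag{8}$$

*Proof.* The variable $y^k_{u+1}$ is a function of its own uniform variable, quantities with time index $u$, and possibly $y^{k-1}_{u+1}$. An action $a_u$ with $u\ge0$ is a function of its own uniform variable and $y_u^{u-\Delta}$, and the earlier actions are fixed by $x$. Induction on $u$, with an inner induction on $k$, shows that $s_u$, $a_u$ and all the $y^k_u$ are $\mathcal F_u$-measurable. The uniform variables for the steps $u\to u+1$ are independent of $\mathcal F_u$.

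Condition on $\mathcal F_u$. The forecasts that make the step $u\to u+1$ are those with

$$\max\{-\Delta,\,u+1-\Delta\}\le k\le u.$$

The first of them is drawn directly from $p(\cdot|y^k_u,a_u)$. Each later one is drawn through $K$ from its predecessor. By induction on $k$ and the defining property of $K$, each has the stated law, and consecutive forecasts are optimally coupled. Whenever both make this step,

$$\mathbb E\big[d(y^{k-1}_{u+1},y^k_{u+1})\mid\mathcal F_u\big]\le L\,d(y^{k-1}_u,y^k_u).\tag{9}$$

Given $\mathcal F_{k-1}$, both $y^{k-1}_k$ and $y^k_k=s_k$ have law $p(\cdot|s_{k-1},a_{k-1})$. They use disjoint sets of new uniform variables, so they are conditionally independent. Thus $\mathbb E\,d(y^{k-1}_k,y^k_k)\le\sigma$. Applying (9) for $u=k,\dots,t-1$ gives (8). ∎

## B. Bounding the Value Function via Performance Difference Lemmas

**Proof of Lemma 1.** Consider $\pi_q$. Conditionally on a refresh, $\hat s_{t+1}$ has the same law as $s_{t+1}$. By (1) and induction, $\mathbb Ew(\hat s_t)\le(\alpha/\gamma)^t\,\mathbb Ew(s_0)$, so Lemma A.2 applies. By (2),

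$$\begin{aligned}\mathbb EV(\hat s_t)&=\mathbb EQ(\hat s_t,a_t),\\ \gamma\,\mathbb EV(\hat s_{t+1})&=(1-q)\,\mathbb E(Q-r)(\hat s_t,a_t)+q\,\mathbb E(Q-r)(s_t,a_t).\end{aligned}$$

Substituting these in Lemma A.2 gives (4).

For $\pi_c$, take $\hat s_t=y_t^{t-\Delta}$, so that $\hat s_0\sim b(\cdot|x)$. Lemma A.3 and (1) give $\mathbb Ew(y^k_t)\le(\alpha/\gamma)^{t+\Delta}w(s_{-\Delta})$, so Lemma A.2 applies again. By (2) and Lemma A.3,

$$\mathbb EV(\hat s_t)=\mathbb EQ(y_t^{t-\Delta},a_t),\qquad \gamma\,\mathbb EV(\hat s_{t+1})=\mathbb E(Q-r)(y_t^{t-\Delta+1},a_t).$$

Substituting these gives (5). ∎

**Proof of Theorem 1(a).** By (8) with $k=t-\Delta+1$, the difference of $Q$-values in (5) has mean at most $L_Q\sigma L^{\Delta-1}$. Since $s_t=y^t_t$, the triangle inequality and (8) give

$$\mathbb E\,d(y_t^{t-\Delta+1},s_t)\le\sum_{k=t-\Delta+2}^{t}\sigma L^{t-k}=\sigma G_{\Delta-1}(L).$$

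Each expectation in (5) is therefore at most $\sigma\Phi$. ∎

**Proof of Theorem 2.** The function $F$ in (4) is $(qL_Q+(1-q)L_r)$-Lipschitz in the state. The proof of (4) used only the properties listed in Section 5.3, so it holds under any observation scheme. ∎

**Decomposition at the last refresh.** The next three proofs use a common formula. Count time $0$ as a refresh. Let $D_{k,n}$ be the mean of $d(s_{k+n},\hat s_{k+n})$, given that the last refresh up to time $k+n$ occurred at time $k$. This event has probability $(1-q)^n$ if $k=0$, and $q(1-q)^n$ otherwise. Events of probability zero are omitted. With $\beta=\gamma(1-q)$,

$$\sigma_q^x=\sum_{k,n\ge0}\omega_k(1-\beta)\beta^nD_{k,n},\qquad \omega_0=\frac{1-\gamma}{1-\beta},\quad\omega_k=\frac{(1-\gamma)q\gamma^k}{1-\beta}\ \ (k\ge1).\tag{10}$$

The weights $\omega_k$ sum to one. The geometric weights on $n$ have mean $\beta/(1-\beta)\le1/q-1$.

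The conditioning event involves only the coins from time $k$ onward, so it does not change the law of $(s_k,b_k)$. On this event, $s_k$ and $\hat s_k$ are conditionally independent draws from $b_k$. They then make $n$ conditionally independent transitions under common actions, and Lemma A.1 applies at each step.

**Proof of Corollary 1.** Since $L\le1$, we have $D_{k,n}\le B_k+n\sigma$. Writing $\bar B=(1-\gamma)\sum_k\gamma^kB_k$,

$$\sum_k\omega_kB_k=\frac{q\bar B+(1-q)(1-\gamma)B_0}{q+(1-q)(1-\gamma)}\le\eta.$$

Hence (10) gives $\sigma_q^x\le\eta+\sigma/q$.

In the Euclidean case, conditioning on $(s_k,\hat s_k)$ and using Jensen's inequality gives

$$D_{k,n}\le\mathbb E\sqrt{\|s_k-\hat s_k\|^2+2n\nu^2}\le B_k+\nu\sqrt{2n}.$$

Hence $\sigma_q^x\le\eta+\nu\sqrt{2/q}$. Both claims follow from Theorem 2, because $qL_Q+(1-q)L_r\le2L_r$. ∎

**Proof of Corollary 2.** The true and simulated states are each reached from $s_{k-\Delta}$ by $\Delta+n$ transitions of mean length at most $L_T$. Thus $D_{k,n}\le2L_T(\Delta+n)$. With $q=1/\Delta$, (10) gives $\sigma_q^x\le2L_T(2\Delta-1)$, and Theorem 2 concludes. ∎

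**Proof of Theorem 3(a).** Put

$$\tau=L_Q/L_r,\qquad\zeta=(1-1/\tau)(1-\varepsilon)<1,\qquad G=G_{\Delta-1}(L^2).$$

By Lemma A.1,

$$D_{k,n}^2\le2\nu^2G_{\Delta+n}(L^2)=2\nu^2\Big(G+L^{2\Delta-2}\sum_{j=0}^nL^{2j}\Big).$$

Since $(1-\varepsilon)L^2\le1$, our choice of $q$ gives $\beta L^2\le\zeta$. The geometric weights give mass $\beta^j$ to $\{n\ge j\}$. Jensen's inequality in (10) therefore yields

$$(\sigma_q^x)^2\le2\nu^2\Big(G+\frac{L^{2\Delta-2}}{1-\zeta}\Big).$$

We also have

$$q\tau+1-q=\tau(1-\zeta^2)\le2\tau(1-\zeta),\qquad\tau(1-\zeta)\le1+\tau\varepsilon,\qquad\varepsilon G\le L^{2\Delta-2}.$$

The last inequality is trivial if $L\le1$, and otherwise $\varepsilon G=(L^{2\Delta-2}-1)/L^2$. Combining these facts,

$$\begin{aligned}\big((q\tau+1-q)\sigma_q^x\big)^2&\le8\nu^2\big[(1+\tau\varepsilon)^2G+L^{2\Delta-2}\tau(1+\tau\varepsilon)\big]\\&\le8\nu^2\big[G+L^{2\Delta-2}(3\tau+2\tau^2\varepsilon)\big]\le24\nu^2\Psi^2/L_r^2.\end{aligned}$$

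Theorem 2 and $\sqrt{24}<5$ finish the proof. ∎

## C. Lower Bounding the Value Function

### C.1 A common construction

In every example, the state holds the last $\Delta$ noise terms, which the agent must guess, and an accumulator that stores its past mistakes.

Assume (6), and put

$$\lambda=1-L_r/L_Q,\qquad\rho=\lambda/\gamma\in[0,L].$$

Let $h_j=hL^{j-1}$, where $h=\sigma$ in the examples with noise $\sigma$ and $h=\nu$ in the Euclidean ones. Define

$$Z=\prod_{j=1}^\Delta[-h_j,h_j],\qquad\mathcal S=[0,\infty)\times Z.$$

From $s=(c,z)$ under action $a$, the next state and the reward are

$$c'=\kappa\,m(s,a),\qquad z'=(h\xi,Lz_1,\dots,Lz_{\Delta-1}),\qquad r=-L_r(m+g).$$

Here $\xi$ is a fresh uniform sign. Only one coordinate is random, so in each norm used below the noise is $h$. In the Euclidean norm, the variance is $h^2$.

Each example specifies a constant $\kappa\le L$ and nonnegative functions $m,g$. The function $g$ is bounded, and $\theta c\le m\le\theta c+M$ for constants $\theta,M$. The expert achieves $m=\theta c$ and $g=0$. Either $\kappa\theta=\rho$, or $m\equiv0$ and $\theta=0$.

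**Value functions.** We have $c'\le\rho c+\kappa M$ and $\gamma\rho<1$. Hence (1) holds with $w=c+M'$ for large enough $M'$. Since $L_r+\gamma\rho L_Q=L_Q$, the functions

$$V(s)=-L_Q\theta c,\qquad Q(s,a)=-L_Qm(s,a)-L_rg(s,a)\tag{11}$$

satisfy (2) and $V=\max_aQ$. The expert's Bellman operator is an $\alpha$-contraction in the $w$-weighted supremum norm. So these are the expert's value functions, and the expert is optimal.

**Guessing errors.** Each action includes a guess in $Z$, whose coordinates we denote by $a^1,\dots,a^\Delta$. Put $e_j=|z_j-a^j|$, and let $\xi_u$ be the sign in the transition $u\to u+1$.

For $t\ge0$, we have $z_{t,j}=h_j\xi_{t-j}$. A delayed action $a_t$ depends only on private randomness and on the $\xi_u$ with $u<t-\Delta$, so it is independent of $z_t$. Since $|a^j_t|\le h_j$, every delayed policy satisfies

$$\mathbb E\,e_{t,j}=h_j\qquad(t\ge0,\ 1\le j\le\Delta).\tag{12}$$

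### C.2 Bounds for all delayed policies

Take $\mathcal A=Z$ and the $1$-Lipschitz expert $a=z$. We use four examples, each with the same norm on states and actions.

| Example | Norm | $m$ | $g$ | $\kappa$ | $\theta$ |
|---|---|---|---|---|---|
| I | $\ell_1$ | $c+e_\Delta$ | $\sum_{j<\Delta}e_j$ | $\rho$ | $1$ |
| II | $\ell_2$ | $0$ | $\big(\sum_je_j^2\big)^{1/2}$ | $0$ | $0$ |
| III | $\ell_2$ | $\theta c+\sqrt{1-\theta^2}\,e_\Delta$ | $0$ | $L$ | $\rho/L$ |
| IV | $\ell_2$ | $(c^2+e_\Delta^2)^{1/2}$ | $0$ | $\rho$ | $1$ |

In each row, $m$ is $1$-Lipschitz in the action, and in the state it is a $1$-Lipschitz function of $(c,z_\Delta)$ alone. The vector $z'$ depends only on the remaining coordinates. For a fixed sign, the next state is thus $L$-Lipschitz in the state and in the action. Coupling the signs gives the required Wasserstein bound.

The reward is jointly $L_r$-Lipschitz. By (11) and $L_r\le L_Q$, the function $Q$ is jointly $L_Q$-Lipschitz.

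**Proof of Theorem 1(b).** In Example I,

$$V-Q=L_Qe_\Delta+L_r\sum_{j<\Delta}e_j.$$

By (12), its mean at every time is $\sigma\Phi$. Now apply (7). ∎

**Proof of Theorem 3(b).** Let $x$ consist of the zero state and zero actions. We derive four lower bounds $\ell_1,\dots,\ell_4$ on $(1-\gamma)\operatorname{Gap}$. Each holds in one example for every delayed policy.

*Example II.* By (7), (12) and convexity of the norm, we may take

$$\ell_1=\nu L_r\sqrt{G_\Delta(L^2)}.$$

*Example III.* Here $V-Q=L_Q\sqrt{1-\theta^2}\,e_\Delta$ and $\theta\le\min\{1,1/(\gamma L)\}$. By (7) and (12), we may take

$$\ell_2=h_\Delta L_Q\sqrt{\max\{0,1-(\gamma L)^{-2}\}}.$$

*Example IV.* No noise reaches $z_\Delta$ before time $0$, so $c_0=0$ and $V(s_0)=0$. Therefore

$$\operatorname{Gap}=L_r\sum_{t\ge0}\gamma^t\,\mathbb Em_t,\qquad m_t^2=\sum_{i=0}^t\rho^{2i}e_{t-i,\Delta}^2.$$

For any deterministic $v$ with $\sum_{i=0}^tv_i^2\le1$, Cauchy–Schwarz and (12) give $\mathbb Em_t\ge h_\Delta\sum_{i=0}^tv_i\rho^i$. Take first $v_i=\sqrt{1-\lambda^2}\,\lambda^i$ and then $v_i=\sqrt{1-\gamma^2}\,\gamma^{t-i}$. Summing the geometric series, with $\gamma\rho=\lambda$, gives

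$$\operatorname{Gap}\ge\frac{L_rh_\Delta}{(1-\gamma)\sqrt{1-\lambda^2}},\qquad\operatorname{Gap}\ge\frac{L_rh_\Delta}{(1-\lambda)\sqrt{1-\gamma^2}}.$$

Since $1-\lambda=L_r/L_Q$, we may take

$$\ell_3=h_\Delta\sqrt{L_rL_Q/2},\qquad\ell_4=\tfrac12h_\Delta L_Q\sqrt{1-\gamma^2}.$$

Finally, $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$. With $a=\gamma^2$ and $b=\min\{1,(\gamma L)^{-2}\}$, this gives

$$\varepsilon\le(1-\gamma^2)+\max\{0,1-(\gamma L)^{-2}\}.$$

Consequently,

$$\nu^2\Psi^2\le\ell_1^2+\ell_2^2+2\ell_3^2+4\ell_4^2\le8\max_i\ell_i^2.$$

The example that attains the maximum proves the claim, since $\sqrt8<3$. ∎

### C.3 Bounds for belief sampling and certainty equivalence

**Proof of Theorem 4.** The action now guesses the whole state. Take $\mathcal A=\mathcal S$, write $a=(a^0,a^1,\dots,a^\Delta)$, and let the expert play $a=s$. Choose a norm $\|\cdot\|$ on states and a seminorm $N$ as follows.

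- For (a), let $\|(c,z)\|=N(c,z)=\max\{|c|,\|z\|_1\}$.
- For (b), let $\|\cdot\|$ be Euclidean and $N(c,z)=(c^2+z_\Delta^2)^{1/2}$.

Set $d_{\mathcal A}(a,a')=2\|a-a'\|$, so that the expert is $2$-Lipschitz. With $R=\sum_jh_j$, take $g=0$, $\kappa=\rho$, $\theta=1$ and

$$m(s,a)=\min\{a^0+N(s-a),\ c+4R\}.$$

Since $N(s-a)\ge|c-a^0|$, we have $c\le m\le c+4R$, and the expert achieves $m=c$. So (11) applies.

The function $m$ is $1$-Lipschitz in the state, and also in the action for $d_{\mathcal A}$. For a fixed sign, the next state is $L$-Lipschitz in each argument. In (a), this holds because the norm is a maximum over the two blocks. In (b), it holds because $m$ depends on the state only through $(c,z_\Delta)$. The examples are therefore jointly Lipschitz with the required constants.

Under a common action and arbitrary signs, one transition takes two states at distance $\delta$ to states at distance at most $L\delta+2h$. The support of any belief thus has diameter at most $2R$. Both $\pi_b$ and $\pi_{\rm ce}$ choose an action in the convex hull of that support. Hence, almost surely,

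$$a^0_t+N(s_t-a_t)\le c_t+2\|s_t-a_t\|\le c_t+4R,$$

and the minimum defining $m$ equals its first argument.

Both policies also satisfy $\mathbb Ea^0_t=\mathbb Ec_t$. By (11),

$$\mathbb E[V(s_t)-Q(s_t,a_t)]=L_Q\,\mathbb E[m_t-c_t]=L_Q\,\mathbb E\,N(s_t-a_t).$$

By (12), the last expectation is at least $\sum_jh_j=\sigma G_\Delta(L)$ in (a), and at least $h_\Delta=\nu L^{\Delta-1}$ in (b). Identity (7) completes the proof. ∎
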